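# Exact multiuser detection in subexponential time for underloaded Gaussian CDMA at high SNR, low SNR or light load

Claude

*Autonomous unpublished manuscript*

In code division multiple access (CDMA), many users send their bits over one channel at the same time. Each bit is multiplied by a spreading code. The receiver knows the codes, observes the noisy sum of the resulting waveforms, and must estimate the bits. The same problem arises in multi-antenna reception, where Gaussian fading coefficients play the role of the codes.

The Bayesian detector decides each bit from its posterior marginal, computed with an assumed noise level. As this level tends to zero it becomes the maximum likelihood (ML) detector, which is NP-hard in the worst case [1]. On random instances the standard exact method, sphere decoding, has exponential expected cost at every fixed signal-to-noise ratio (SNR) [2]. The recent polynomial-time result [3] concerns an SNR that grows with the system, so that the transmitted vector itself is recoverable. At fixed SNR, belief propagation (BP) [4] gives an approximation described by replica symmetric theory [5], but it meets the de Almeida–Thouless (AT) instability when the assumed noise is too small. Kabashima [6] proposed survey propagation (SP) for that phase; see also [7]. These studies describe macroscopic averages and do not produce the Bayesian decisions themselves.

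The purpose of this study is to compute those decisions exactly. We treat Gaussian codes at load below one, when the SNR is sufficiently high or sufficiently low, or the load is sufficiently light. For every assumed noise level between zero and the true one, all $K$ decisions can then be found with high probability at cost $e^{\kappa K}$, for any $\kappa>0$. The method is to run SP, with continuous replica symmetry breaking (RSB), on many slightly perturbed copies of the data.

We consider $K$ users, spreading factor $N$, and the received signal
$$y=Sb^0+\sigma_0 n. \tag{1}$$
Here $b^0$ is uniform on $\{\pm1\}^K$, and the entries of $\sqrt N S$ and $n$ are independent standard Gaussians. (The codes in [6] are binary. Our proof needs Gaussian codes.) We fix $\sigma_0>0$ and let $K\to\infty$ with $K/N\to\beta\in(0,1)$. We write w.h.p. for "with probability tending to one". Put
$$H(b)=\tfrac12\|y-Sb\|^2,\qquad R(b)=b\cdot b^0/K .$$
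A *slice* is a level set of $R$. A receiver that assumes the noise level $\sigma>0$ uses the posterior
$$P(b|y)=Z^{-1}e^{-LH(b)},\qquad L=\sigma^{-2},$$
and decides $\hat b_k=\operatorname{sgn}\sum_b b_kP(b|y)$. For $\sigma=0$, $\hat b$ is the ML estimate, the minimizer of $H$.

Algorithms may depend on $\beta,\sigma_0,\sigma,\kappa$. Real arithmetic, Gaussian and uniform samples, and evaluations of finitely many fixed scalar functions have unit cost.

**Theorem 1.** *There is an absolute constant $\theta_0>0$ with the following property. In model (1), suppose that*
$$0<\beta<1,\qquad \theta:=\beta\min\{\sigma_0^2,\sigma_0^{-2}\}\le\theta_0,\qquad 0\le\sigma\le\sigma_0 .$$
*For every $\kappa>0$, a randomized algorithm of cost $O(e^{\kappa K})$ outputs exactly $\hat b$ w.h.p. If $\sigma>0$, it also draws a sample whose law given $(S,y)$ is w.h.p. within total variation distance $e^{-K/C}$ of the posterior, where $C$ does not depend on $K$.*

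The passage from approximate to exact detection needs no condition on the SNR and no information about the approximate detector. For ML detection it reads as follows.

**Theorem 2.** *In model (1), let $0<\beta<1$, $\sigma_0>0$ and $\kappa>0$. There is $\eta>0$ such that the following holds for every $r\in[-1,1]$. Suppose that a randomized algorithm outputs an element of*
$$\mathcal N=\{b:\ H(b)\le\min H+\eta K,\ \ |R(b)-r|\le\eta\}$$
*with probability at least $e^{-\eta K}$. Then $e^{\kappa K}$ calls to it on perturbed data, and $O(e^{\kappa K})$ further operations, w.h.p. produce a list containing all of $\mathcal N$.*

Both theorems rest on Lemma 3 below, for which we know no precedent. Its source is that the Gram matrix of the data remains strongly log-concave after conditioning on a given vector being the solution.

The approximate detector combines incremental message passing [8, 9] with stochastic localization [10]. The matching free energy bound is an interpolation of Guerra's type [11]; related results for perceptrons are in [12]. The proof that the order parameter has no gap adapts the work of Lopatto [13] and Chen [14] on the zero-field Sherrington–Kirkpatrick model.

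We begin with the passage to exactness. Collect the data in the $N\times(K+1)$ matrix $M=(\sqrt NS,\,y)$, and put $G=M^{\mathsf T}M$. Every $H(b)$ is linear in $G$. Since $\beta<1$, there is $\lambda>0$ such that
$$\Omega=\{\lambda NI\preceq G\preceq\lambda^{-1}NI\}$$
fails with exponentially small probability. Define $\Omega'$ in the same way with $\lambda/2$. For a standard Gaussian matrix $\Xi$, the perturbed data and the associated noise operator are
$$M'=e^{-\varepsilon}M+\sqrt{1-e^{-2\varepsilon}}\,\Xi,\qquad \mathsf N_\varepsilon F(M)=\mathbb E_\Xi F(M').$$

Call a family $A_b(M)\in[0,1]$ *symmetric* if it is unchanged by two kinds of transformation: multiplying $M$ on the left by an orthogonal matrix, and applying one signed permutation to both $b$ and the columns of $S$. We symmetrize an algorithm by applying a random such transformation to its input and undoing it on the output. This does not change its performance. We always do so, and may then assume $b^0=(1,\dots,1)$. Finally, set
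$$\pi_b^\eta=e^{\eta K}P(b|y)\quad(\sigma>0),\qquad \pi_b^\eta=\mathbf 1\{H(b)\le\min H+\eta K\}\quad(\sigma=0).$$

**Lemma 3.** *Fix $\beta<1$, $\sigma_0>0$, $\sigma\ge0$ and $\kappa>0$. Let $\varepsilon$ be sufficiently small, and let $\eta$ be sufficiently small given $\varepsilon$. Let $A_b$ be symmetric and let $\mathcal B=\{b:|R(b)-r|\le\eta\}$. Call $b$ reachable if $\mathsf N_\varepsilon A_{b'}(M)\ge e^{-\kappa K}$ for some $b'$ within Hamming distance $\eta K$ of $b$. Then, for large $K$,*
$$\sum_{b\in\mathcal B}\mathbb E[\pi^\eta_bA_b;\,\Omega]\ge e^{-3\eta K}\quad\Longrightarrow\quad\sum_{b\in\mathcal B}\mathbb E[\pi^\eta_b;\,\Omega,\ b\text{ not reachable}]\le e^{-\eta K}.$$

*Proof.* Constants $C$ depend only on $\beta,\sigma_0,\sigma$. Let $\mathbb P$ be the law of $M$ and $\mathbb Q$ the standard Gaussian law. We use three facts.

(a) The weight $\pi_b^\eta$ is a log-concave function of $G$, because $H$ is linear in $G$.

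(b) We have $\sum_b\mathbb E[\pi_b^\eta;\Omega']\le e^{\psi(\eta)K}$, where $\psi(\eta)\to0$ as $\eta\to0$. This is clear for $\sigma>0$. For $\sigma=0$, replace $y$ by $y+\delta(Sb-y)$ with $\delta=\sqrt\eta$. The difference $H(b')-H(b)$ becomes
$$(1-\delta)\big(H(b')-H(b)\big)+\tfrac\delta2\|S(b-b')\|^2 .$$
So on $\Omega'\cap\{\pi_b^\eta=1\}$ the new ML estimate is within distance $\delta K/\lambda$ of $b$. Given $S$, the Jacobian and the change in the density of $y$ cost at most $e^{C\delta K}$. Hence
$$\mathbb E[\pi^\eta_b;\Omega']\le e^{C\delta K}\,\mathbb P\big(\operatorname{dist}(\hat b,b)\le\delta K/\lambda\big).$$
Summing over $b$ gives $e^{C\delta K}$ times the size of a Hamming ball.

(c) The bound $\|\Xi\|\le4\sqrt N$ fails with probability at most $e^{-2N}$. When it holds and $M\in\Omega$, we have $M'\in\Omega'$, and every $H(b)$ changes by at most $C\sqrt\varepsilon K$. The same bound applies to the change in
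$$\log(d\mathbb P/d\mathbb Q)=\tfrac12\|y\|^2-H(b^0)/\sigma_0^2-N\log\sigma_0 .$$
On $\Omega$, flipping at most $\eta K$ bits changes $H$ by at most $C\sqrt\eta K$. Thus $\pi_b^\eta\le\pi_{b'}^{\eta_1}$ for such neighbors $b,b'$, with $\eta_1=C\sqrt\eta$.

Choose a slice $D\subset\mathcal B$ that carries at least a fraction $1/(K+1)$ of the sum in the hypothesis. Fix $b\in D$ and put $\nu=|D|\,\pi_b^{\eta_1}\mathbf 1_\Omega\,\mathbb P$. By permutation symmetry,
$$\nu(\Omega)\le e^{\psi(\eta_1)K},\qquad \int A_b\,d\nu\ge e^{-4\eta K}.$$
Let $E_1=\Omega\cap\{\mathsf N_\varepsilon A_b\ge e^{-\kappa K/3}\}$ and $E_2=\Omega\cap\{\mathsf N_\varepsilon A_b<e^{-\kappa K}\}$.

We first show that $\nu(E_1)\ge e^{-5\eta K}$. For $v>0$, let $F$ be $A_b$ times the indicator of $(\Omega\setminus E_1)\cap\{v\le d\nu/d\mathbb Q<ev\}$. Define $\nu'$ like $\nu$, using $\Omega'$ and $\eta_2=\eta_1+C\sqrt\varepsilon$, and put $E'=\{d\nu'/d\mathbb Q\ge ve^{-C\sqrt\varepsilon K}\}$. By (c), $\mathsf N_{\varepsilon/2}\mathbf 1_{E'}\ge\frac12$ wherever $F>0$. The operators $\mathsf N_\varepsilon$ form a self-adjoint semigroup on $L^2(\mathbb Q)$, so Cauchy–Schwarz gives
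$$\tfrac14\Big(\int F\,d\mathbb Q\Big)^2\le\Big(\int_{E'}\mathsf N_{\varepsilon/2}F\,d\mathbb Q\Big)^2\le\mathbb Q(E')\int F\,\mathsf N_\varepsilon F\,d\mathbb Q\le\mathbb Q(E')\,e^{-\kappa K/3}\int F\,d\mathbb Q .$$
By (b), $v\,\mathbb Q(E')\le e^{(\psi(\eta_2)+C\sqrt\varepsilon)K}$. Hence $\int F\,d\nu\le e^{-\kappa K/4}$. The nonzero values of $d\nu/d\mathbb Q$ lie in $[e^{-CK},e^{CK}]$, so $O(K)$ values of $v$ cover them. Almost all of $\int A_b\,d\nu$ therefore comes from $E_1$, which proves the claim.

Next we show that $E_1$ and $E_2$ are far apart. A Gaussian shift and Cauchy–Schwarz give
$$\mathsf N_\varepsilon A_b(M_1)^2\le\mathsf N_\varepsilon A_b(M_2)\,\exp\big(\|M_1-M_2\|_F^2/(2\varepsilon)\big).$$
Thus $\|M_1-M_2\|_F^2\ge\frac23\varepsilon\kappa K$ whenever $M_i\in E_i$. Both sets depend on $M$ only through $G$, so we may take $M_i$ to be $G_i^{1/2}$ padded with zero rows. Since $\|G_1-G_2\|_F\ge2\sqrt{\lambda N}\,\|G_1^{1/2}-G_2^{1/2}\|_F$, we obtain $\|G_1-G_2\|_F^2\ge\varepsilon\kappa K^2/C$.

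Under $\mathbb P$, the matrix $G$ is Wishart. Its density is $(\det G)^{(N-K-2)/2}$ times the exponential of an affine function. On the convex set $\Omega$, its negative logarithm has Hessian at least $(N-K-2)\lambda^2/(2N^2)\ge1/(CK)$. By (a), the image of $\nu$ is strongly log-concave with the same constant.

For a measure that is strongly log-concave with constant $\alpha$, two sets at distance $d$ have normalized masses whose product is at most $e^{-\alpha d^2/4}$. This is a consequence of the Prékopa–Leindler inequality [15]. Therefore
$$\nu(E_2)\le\exp\big\{K\big(2\psi(\eta_1)+5\eta-\varepsilon\kappa/C\big)\big\}.$$
Every vector in $\mathcal B$ is within distance $\eta K$ of $D$. By (c), the sum in the conclusion is at most $\nu(E_2)$ times the size of a Hamming ball of radius $\eta K$. This is at most $e^{-\eta K}$ when $\eta$ is small given $\varepsilon$. ∎

*Proof of Theorem 2.* Let $A_b(M)$ be the probability that the symmetrized algorithm outputs $b$. By Lemma 3, w.h.p. every element of $\mathcal N$ is reachable. Run the algorithm on $e^{2\kappa K}$ independent perturbations of $M$. By a union bound, w.h.p. every $b'$ with $\mathsf N_\varepsilon A_{b'}\ge e^{-\kappa K}$ appears among the outputs. List the balls of radius $\eta K$ around the outputs, and rename $\kappa$. ∎

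We now construct the approximate detector, for $\sigma>0$. Its order parameter consists of a number $T>0$ and a probability measure $\mu$ on $[0,T]$. Put
$$\gamma(t)=L\mu([0,t]),\qquad \ell(t)=1-\int_t^T\gamma,\qquad h=\ell(0),\qquad q(t)=1-\frac1\beta\int_t^T\ell^{-2}.$$
Let $\Phi$ solve the Parisi equation
$$\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\gamma\,(\partial_x\Phi)^2\big)=0,\qquad\Phi(T,x)=L^{-1}\log2\cosh Lx,$$
and write $u=\partial_x\Phi$ and $c=\partial_x^2\Phi$. If $\mu$ has two atoms, then $u$ at the lower atom is the SP nonlinearity of [6]. Above the support of $\mu$ we have $\gamma=L$ and $u=\tanh Lx$, and we use these formulas also for $t>T$. Define
$$dX_t=\gamma\,u(t,X_t)\,dt+dB_t,\quad X_0=h,\qquad U=\mathbb Eu^2,\quad W=\mathbb Ec^2,\quad\chi=\mathbb Ec,$$
where $u$ and $c$ are evaluated at $(t,X_t)$. Also put
$$R_*=u(0,h),\qquad \Gamma=(1+\beta\chi)^{-1},\qquad f=\beta\Gamma^2W .$$
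The inequality $f\le1$ is the AT stability condition at level $t$.

We use the following standard facts [16]. The function $u$ is odd, $|u|\le1$, and $0<c\le L$. All $x$-derivatives of $u$ are bounded and continuous, and they depend continuously on $\mu$. Itô's formula gives $du(t,X_t)=c\,dB_t$, $\dot U=W$ and $\dot\chi=-\gamma W$.

**Proposition 4.** *Under the hypotheses of Theorem 1 with $\sigma>0$, one can choose $T$ and $\mu$ so that $h\ge\frac12$ and the support of $\mu$ is an interval $[t_0,t_1]\subset[\sigma_0^2/4,T)$, possibly a single point. Moreover:*

*(i) $U=q$ on $[t_0,t_1]$, and $\int_0^T\ell^{-2}=\sigma_0^2+2\beta(1-R_*)$;*

*(ii) $\Gamma=\ell$ on $[0,t_1]$, $f=1$ on $[t_0,t_1)$, and $f\le1$ on $[t_0,\infty)$;*

*(iii) $\beta x^3c(0,x)\le0.99\,t_0$ for $0<x\le1$.*

We prove this last. The detector is an iteration of the form
$$m^s=F_s(\text{earlier }v^i,\ \text{auxiliary noise}),\qquad r^s=y-Sm^s+\beta\sum_{i<s}\mathbb E[\partial_iF_s]\,r^i,\qquad v^s=m^s+S^{\mathsf T}r^s,$$
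where the Lipschitz functions $F_s$ act coordinatewise. Each update costs $O(NK)$.

State evolution [17] describes any fixed number of updates. The empirical law of the coordinates of $(v^s)$ and the auxiliary noise converges in probability, in the quadratic Wasserstein distance, to the law of $(1+\zeta^s)$ and independent auxiliary noise. Here $\zeta$ is centered Gaussian and
$$\lim N^{-1}r^i\cdot r^s=\mathbb E\zeta^i\zeta^s=\sigma_0^2+\beta\,\mathbb E(1-m^i)(1-m^s). \tag{2}$$
All expectations in the algorithm refer to this limit. There are three stages.

1. Start from $m=0$ and make $n_1$ BP updates $m^{s+1}=\tanh(v^s/\mathbb E(\zeta^s)^2)$. If the last variance is below $v_*=t_0/h^2$, add independent Gaussian noise to the next input to bring it to $v_*$.

2. Make $n_2$ SP updates $m^{s+1}=u(t_0,hv^s)$. Shift the indices so that the last one reads $m^{-1}=u(t_0,X^0)$, with $X^0=hv^{-2}$.

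3. Let $t^i=t_0+i\delta$ for $0\le i\le n_3$, let $\bar t=t^{n_3}$, and let the $g^i$ be independent standard Gaussian vectors. Set $m^0=m^{-1}+\sqrt\delta\,g^{-1}$. With $u^i=u(t^i,X^i)$, and with $[\cdot]$ denoting clipping to $[-1,1]$, iterate
$$\Delta^i=\sqrt{\delta f(t^i)}\;\frac{v^i-v^{i-1}}{\sqrt{\beta\,\mathbb E(m^i-m^{i-1})^2}}+\sqrt{\delta(1-f(t^i))}\;g^i,$$
$$X^{i+1}=X^i+\delta\gamma(t^i)u^i+\Delta^i,\qquad m^{i+1}=m^i+c(t^i,X^i)\,[\Delta^i].$$
Output independent bits $b_k$ with means $u_k^{n_3}$.

With $\lambda_i=L\sqrt{\delta(1-f(t^i))}$, attach to the output the weight
$$V=\prod_k\frac{2}{1+b_ku_k^{n_3}}\ \prod_{0\le i<n_3}\exp\Big(\lambda_i\,g^i\cdot(b-u^i)-\tfrac12\lambda_i^2\|b-u^i\|^2\Big).$$
The *backward run from $b$* is the same recursion, except that each $g^i$ with $i\ge0$ is drawn with mean $\lambda_i(b-u^i)$. Since $u^i$ is determined before $g^i$ is drawn, $V$ is a likelihood ratio. For every $M$, every $b$ and every event $E$ concerning the run,
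$$\mathbb E[V;\ \text{output is }b,\ E\mid M]=\mathbb P(E\text{ holds in the backward run from }b\mid M). \tag{3}$$

Let $\mathcal S(t)$ be the expected entropy of a bit with mean $u(t,X_t)$, and put
$$\mathcal F=\mathcal S(t_1)-\frac{Lt_1}{2\beta}+\frac{\log\ell(t_1)}{2\beta}.$$

**Proposition 5.** *In the setting of Proposition 4, for every $\eta>0$ the constants $n_1,n_2,\delta,\bar t$ can be chosen so that w.h.p.*
$$|R(b)-R_*|\le\eta,\qquad \big|K^{-1}\log(Ve^{-LH(b)})-\mathcal F\big|\le\eta .$$

*Proof.* We take the limits $K\to\infty$, $n_1\to\infty$, $n_2\to\infty$, $\delta\to0$ and $\bar t\to\infty$, in this order. By (i),
$$v_*=\sigma_0^2+\beta\,\mathbb E\big(1-u(t_0,X_{t_0})\big)^2. \tag{4}$$

In stage 1 the variance follows the map $v\mapsto\sigma_0^2+\beta\,\mathrm{mmse}(v)$, where $\mathrm{mmse}(v)$ is the minimum mean square error for one bit in Gaussian noise of variance $v$. Let $g$ be standard Gaussian, with density $\phi$. Then
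$$\mathrm{mmse}'(v)=v^{-2}\,\mathbb E\operatorname{sech}^4\frac{1+\sqrt v\,g}{v}\le\frac\pi2\,v^{-3/2}\phi(v^{-1/2})<1,$$
because $\max_x x^3\phi(x)<0.463$. The map is a contraction, and by (4) its fixed point is at most $v_*$. In the limit, stage 2 therefore starts at variance $v_*$, and (4) keeps it there.

We now argue as in [18]. By (2), the covariances of consecutive $\zeta^s$ in stage 2 lie in $[0,v_*]$ and are iterates of one map. Its Hermite expansion shows that this map is increasing and strictly convex. It fixes $v_*$, with slope $f(t_0)\le1$. The covariances thus tend to $v_*$, so $\zeta^{-2}$ and $\zeta^{-1}$ have a common limit $\zeta^*$.

In stage 3, suppose that $m^i-m^{i-1}$ is orthogonal to $1$ and to all earlier estimates, as it is for $i=0$. By (2), $\zeta^i-\zeta^{i-1}$ is then independent of the past and has variance $\beta\,\mathbb E(m^i-m^{i-1})^2$. So $\Delta^i$ is an independent $N(0,\delta)$ increment, and the orthogonality holds for $i+1$.

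Thus $X^i$ is the Euler scheme for $X$, driven by $dB=\sqrt f\,dB^1+\sqrt{1-f}\,dB^2$. The Brownian motion $B^1$ comes from the $\zeta^i$, and the independent $B^2$ comes from the $g^i$. Also $m^{n_3}\to u(\bar t,X_{\bar t})$ in $L^2$. Since $u(t,X_t)$ is a martingale, $R(b)\to R_*$.

Let $\Pi$ be the orthogonal projection onto the span of the $\zeta^s$. By (2) and Gaussian integration by parts, $N^{-1}\|y-Sm^{n_3}\|^2\to\mathbb E(\zeta^{n_3}-\beta\Pi m^{n_3})^2$. Using $1-\beta\chi\Gamma=\Gamma$, we find
$$\zeta^{n_3}-\beta\Pi m^{n_3}\ \to\ \big(1-\beta h\chi(t_0)\big)\zeta^*+\int_{t_0}^{\bar t}\big(\sqrt{\beta W}-\beta\chi\sqrt f\big)\,dB^1=h\zeta^*+\int_{t_0}^{\bar t}\sqrt f\,dB^1 .$$
The rounding error satisfies $K^{-1}\|b-m^{n_3}\|^2\to1-U(\bar t)$, which tends to zero as $\bar t\to\infty$. Hence $2H(b)/N\to t_1+\int_{t_1}^\infty f$.

For $t\ge t_1$ we have $\chi=L(1-U)$, $\dot{\mathcal S}=-L\chi/2$ and $\dot\Gamma=Lf$. The three contributions to $K^{-1}\log V$ therefore converge to
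$$\mathcal S(\bar t)+L\int_{t_1}^{\bar t}(1-f)\chi-\frac{L^2}2\int_{t_1}^{\bar t}(1-f)(1-U)=\mathcal S(t_1)-\frac L2\int_{t_1}^{\bar t}f\chi .$$
Finally, $L\int_{t_1}^\infty f(1+\beta\chi)=\int_{t_1}^\infty\dot\Gamma/\Gamma=-\log\ell(t_1)$. Adding the limits gives $\mathcal F$. ∎

The next result shows that this value is optimal. Let $Z_D=\sum_{b\in D}e^{-LH(b)}$, and let $R_D$ be the value of $R$ on the slice $D$.

**Proposition 6.** *In the setting of Proposition 4, there is $C_0$ depending only on $\beta,\sigma_0$ such that, for every $\eta>0$, w.h.p. all slices satisfy*
$$K^{-1}\log Z_D\le\mathcal F-L(R_D-R_*)^2/C_0+\eta .$$

*Proof.* On $\{\|M\|\le C\sqrt N\}$, the function $\log Z_D$ is $O(\sqrt K)$-Lipschitz in the Gaussian variables. By Gaussian concentration, it suffices to bound $\mathbb E\log Z_D$ along a sequence of slices with $R_D\to r$.

Put $\mathbf x(b)=(N^{-1/2}(b^0-b),\sigma_0)$. Then $H(b)=\frac12\sum_{i\le N}(g_i\cdot\mathbf x)^2$ with independent standard Gaussian vectors $g_i$. Up to $o(1)$, for $b,b'\in D$,
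$$\mathbf x\cdot\mathbf x'=\Delta+\beta\,b\cdot b'/K\in[0,\Sigma],\qquad\Delta=\sigma_0^2+\beta(1-2r),\quad\Sigma=\Delta+\beta .$$
Define $\ell_x(t)=x+\int_0^t\gamma$ and
$$J(x)=-\frac{x(\sigma_0^2+\beta)}{2\beta}-\frac{\ell_x(T)}2+\frac1{2\beta}\int_0^T\Big(1-\frac1{\ell_x}\Big).$$
We claim that
$$\limsup\frac{\mathbb E\log Z_D}{KL}\le\inf_{x'}\{\Phi(0,x')-x'r\}+\sup_{(1+L\Sigma)^{-1}\le x\le1}\{xr+J(x)\}. \tag{5}$$

By continuity, it is enough to prove (5) for finitely supported $\mu$, with largest atom $t_+$. Let $(w_\alpha)$ be a Ruelle cascade whose overlap $t_{\alpha\alpha'}$ has law $\mu$. Let $Y_\alpha\in\mathbb R^K$ be Gaussian with covariance $t_{\alpha\alpha'}I$. For $0\le s\le1$, consider
$$\mathbb E\log\sum_{\alpha,\ b\in D}w_\alpha\exp\Big(-\frac L2\sum_{i\le\mathrm{Poisson}(sN)}(g_i\cdot\mathbf x)^2+L\sqrt{1-s}\;Y_\alpha\cdot b\Big).$$
At $s=1$ this equals $\mathbb E\log Z_D+o(K)$. At $s=0$ it is at most $KL(\Phi(0,x')-x'R_D)-KL^2(T-t_+)/2$ for every $x'$. With $\langle\cdot\rangle$ denoting the Gibbs average, its derivative is
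$$N\,\mathbb E\log\big\langle e^{-L(g\cdot\mathbf x)^2/2}\big\rangle-\frac{KL^2}2\Big(t_+-\mathbb E\big\langle t_{\alpha\alpha'}\,b\cdot b'/K\big\rangle\Big). \tag{6}$$

We use three facts from [19, Chapters 2–4].

- Under $\mathbb E\langle\cdot\rangle$, the overlap $t_{\alpha\alpha'}$ still has law $\mu$.
- If the log partition function has variance $O(K)$, one can add a Gaussian perturbation that changes its mean by $o(K)$ and enforces the Ghirlanda–Guerra identities for $\mathbf x\cdot\mathbf x'/\Sigma$ in the limit, on average over the perturbation parameters.
- An overlap array satisfying these identities is determined by the law of one overlap, and is a limit of cascade arrays.

The variance condition holds here by the Gaussian and Poisson Poincaré inequalities, because the cascade contributes $O(1)$ and
$$0\le-\log\big\langle e^{-L(g\cdot\mathbf x)^2/2}\big\rangle\le\tfrac L2\big\langle(g\cdot\mathbf x)^2\big\rangle .$$
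This bound also gives uniform integrability. We add the perturbation, which leaves the form of (6) unchanged. By Fatou's lemma, it suffices to bound (6) at fixed $s$, along a subsequence on which the overlaps converge and the identities hold in the limit.

Let $(\mathsf t,\mathsf p)$ be the limit in law of $(t_{\alpha\alpha'},\mathbf x\cdot\mathbf x')$. The cascade recursion is explicit for a quadratic, and gives
$$\mathbb E\log\big\langle e^{-L(g\cdot\mathbf x)^2/2}\big\rangle\to-\frac L2\int_0^\Sigma\frac{dp}{\varrho(p)},\qquad\varrho(p)=1+L\int_p^\Sigma\mathbb P(\mathsf p\le p')\,dp'.$$
Divide (6) by $KL$ and include the term $-L(T-t_+)/2$ from $s=0$. The limit is
$$\frac\Delta{2\beta}\int_0^T\gamma-\frac1{2\beta}\Big[\int_0^\Sigma\frac{dp}\varrho+L\big(T\Sigma-\mathbb E\,\mathsf{tp}\big)\Big]. \tag{7}$$
This only increases if $\mathsf t$ and $\mathsf p$ are coupled monotonically. By approximation, we may also assume that $\mathsf p$ takes finitely many values.

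Join $(0,0)$, the atoms of the monotone coupling, and $(T,\Sigma)$ by segments. Along this curve, let $\bar\gamma$ be $L$ times the mass already passed. Then $d\ell_x=\bar\gamma\,dt$, $d\varrho=-\bar\gamma\,dp$, and $L(T\Sigma-\mathbb E\,\mathsf{tp})=\int\bar\gamma\,d(tp)$. Integration by parts turns the bracket in (7) into
$$\ell_x(T)\Sigma-T+\int_0^T\frac{dt}{\ell_x}+\int(\ell_x\varrho-1)\Big(\frac{dt}{\ell_x}-\frac{dp}\varrho\Big).$$
Choose $x=1/\varrho(0)$. On the first segment $\ell_x\varrho=1$. On the rest of the curve the last integral is $\int\bar\gamma^{-1}d\Upsilon$, where $\Upsilon=\ell_x\varrho-1-\log(\ell_x\varrho)$. The function $\Upsilon$ is nonnegative and starts at zero, and $\bar\gamma^{-1}$ decreases, so this integral is nonnegative. Hence (7) is at most $xr+J(x)$, which proves (5).

By (i), the function $\Phi(0,x)+J(x)$ is stationary at $x=h$. By (iii), its second derivative $c(0,x)-\beta^{-1}\int\ell_x^{-3}$ is at most $-0.01t_0$ on $(0,1]$. Also $c(0,\cdot)\le C_1:=t_0^{-1/2}$, since it is the convolution of the $N(0,t_0)$ density with a positive function of integral $2$.

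For each $x$ in (5), take $x'=x+(r-u(0,x))/C_1$. The resulting bound is at most
$$\Phi(0,h)+J(h)-0.005\,t_0(x-h)^2-\frac{(r-u(0,x))^2}{2C_1}\le\Phi(0,h)+J(h)-\frac{(r-R_*)^2}{C_0},$$
because $|u(0,x)-R_*|\le C_1|x-h|$.

It remains to evaluate the constant. Itô's formula, applied to $\Phi(t,X_t)$ and to $X_tu(t,X_t)$, gives
$$\Phi(0,h)=\frac{\mathcal S(t_1)}L+\frac{1-\ell(t_1)}2+hR_*+\int_0^{t_1}\Big(\frac{\gamma q}2+\chi\Big).$$
Substitute the identities
$$\chi=\frac{\ell^{-1}-1}{\beta},\qquad\int_0^{t_1}\gamma q=[\ell q]_0^{t_1}-\frac1\beta\int_0^{t_1}\ell^{-1},\qquad q(0)=2R_*-1-\frac{\sigma_0^2}\beta,$$
and use $\ell=1-L(T-t)$ on $[t_1,T]$. The result is $\Phi(0,h)+J(h)=\mathcal F/L$. ∎

*Proof of Theorem 1.* By (3), $\mathbb E[Ve^{-LH(b)}\mid M]=Z$. Markov's inequality and Propositions 5 and 6 show that $K^{-1}\log Z\to\mathcal F$ in probability.

First let $\sigma=0$. Run the approximate detector with a large finite $L$. Since $e^{-LH(\hat b)}\ge2^{-K}Z$, Proposition 6 gives $(R(\hat b)-R_*)^2\le C_0/L$ w.h.p. By (3), $\mathbb EV=2^K$, so $V\le e^K$ w.h.p. Proposition 5 then shows that the output satisfies $H(b)\le\min H+2K/L$.

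For large $L$, both the output and $\hat b$ therefore lie w.h.p. in the set $\mathcal N$ of Theorem 2, with $r=R_*$. We return the element of the list with the smallest $H$.

Now let $\sigma>0$ and $\kappa<1$. Choose $\varepsilon$ and $\eta$ small as in Lemma 3, and put $\Lambda=\mathcal F+\eta$. A *trial* runs the detector of Proposition 5 and computes $Y=Ve^{-LH(b)-\Lambda K}$. It accepts $b$ with probability $Y\mathbf 1\{Y\le1\}$. By (3), it returns a given $b$ with probability
$$A_b(M)\,e^{-LH(b)-\Lambda K},$$
where $A_b(M)$ is the probability that $Y\le1$ in the backward run from $b$.

W.h.p. we have $Z\le e^{\Lambda K}$, $|R(b)-R_*|\le\eta$ and $e^{-2\eta K}\le Y\le1$. So the hypothesis of Lemma 3 holds with $r=R_*$. Together with Proposition 6, the lemma shows that w.h.p. the unreachable vectors have exponentially small posterior mass.

Run a trial on perturbed data $M'$, with energy $H'$. If it returns $b'$, choose $b$ uniformly in the ball of radius $\eta K$ around $b'$. Keep $b$ with probability $Y'\mathbf 1\{Y'\le1\}$, where $Y'=e^{LH'(b')-LH(b)-\kappa K}$. A given $b$ is obtained with probability
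$$\alpha_b\,e^{-LH(b)-(\Lambda+\kappa)K},\qquad\alpha_b=\mathbb E\big[A_{b'}(M')\mathbf 1\{Y'\le1\}\mid M\big],$$
where $b'$ is now uniform in the ball around $b$. By fact (c) in the proof of Lemma 3, $\alpha_b\ge e^{-2\kappa K}$ for reachable $b$ when $M\in\Omega$.

One backward run tosses a coin of bias $\alpha_b$. This lets us remove the factor $\alpha_b$, in the manner of [20]. Toss until the first head, but at most $n_0=\lceil e^{3\kappa K}\rceil$ times. Accept $b$ with probability equal to the number of tosses divided by $n_0$. The whole procedure returns $b$ with probability
$$\big(1-(1-\alpha_b)^{n_0}\big)\,P(b|y)\cdot Ze^{-(\Lambda+\kappa)K}/n_0 .$$
The first factor lies in $[0,1]$, and is at least $1-\exp(-e^{\kappa K})$ for reachable $b$. The total acceptance probability is w.h.p. at least $e^{-5\kappa K}$. Repeating the procedure up to $e^{6\kappa K}$ times gives the required posterior sample, at cost $O(e^{10\kappa K})$.

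From $K^6$ samples we obtain, w.h.p., all posterior means to within $K^{-2}$. The posterior log-odds of $b_k$ equal $2L(S^{\mathsf T}y)_k$ plus a function of $S$ and the other coordinates of $S^{\mathsf T}y$. Given those, $(S^{\mathsf T}y)_k$ is Gaussian, with variance at least $\lambda\sigma_0^2$ when $S^{\mathsf T}S\succeq\lambda I$. So the probability that some posterior mean has modulus at most $K^{-2}$ is $O(1/K)$. All $K$ signs are therefore correct w.h.p. Renaming $\kappa$ completes the proof. ∎

It remains to construct the order parameter.

*Proof of Proposition 4.* In this proof, $C$ denotes absolute constants. The notation $o(1)$ means a quantity tending to zero with $\theta$, uniformly in all other parameters. Primes on functions denote $x$-derivatives.

*Step 1: a fixed point.* Let $T\in[\sigma_0^2/2,2\sigma_0^2]$, and identify $\mu$ with its rescaling to $[0,1]$. For the moment, replace $\ell$ by $\max(\ell,\frac12)$ in all definitions. Put $I(t)=\int_t^T(U-q)$.

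Associate to $(T,\mu)$ all pairs $(\tilde T,\tilde\mu)$ of the following kind. The measure $\tilde\mu$ is supported on the rescaled minimizers of $I$. The number $\tilde T$ is the point of $[\sigma_0^2/2,2\sigma_0^2]$ nearest to
$$T\big(\sigma_0^2+2\beta(1-R_*)\big)\Big/\int_0^T\ell^{-2}. \tag{8}$$
This correspondence has nonempty convex values and a closed graph. It has a fixed point by the Kakutani–Fan–Glicksberg theorem.

Let $t_0\le t_1$ be the smallest and largest points in the support of $\mu$. Since $U(T)<1=q(T)$, we have $t_1<T$. Minimality of $I$ gives $q(t_0)\ge U(t_0)$. At every nonzero point of the support it gives
$$U=q,\qquad\beta\ell^2W\le1. \tag{9}$$

*Step 2: estimates.* Put $\tau=T-t_0$, $\omega=\sqrt\tau+1/L$ and $p=T^{-1/2}e^{-1/(16T)}$. Then $1/L\le2T$, and $\beta pT^{-a}=o(1)$ for every fixed $a\ge0$.

Let $\xi_t$ have density $c(t,\cdot)/2$, so that $\mathbb P(|\xi_t|\le x)=u(t,x)$. On $x>0$, comparison shows that $u$ is at least the solution with $\gamma=0$. Equivalently,
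$$|\xi_t|\ \text{ is stochastically dominated by }\ \big|\sqrt{T-t}\,g+\vartheta/L\big|, \tag{10}$$
where $g$ is standard Gaussian and $\vartheta$ is independent with density $\frac12\operatorname{sech}^2$. Since $h\ge\frac12$, the $N(h,v)$ density with $v\in[T/2,T]$ is at most
$$CT^{-1/2}\exp\Big(-\frac3{32T}+\frac{|x|}{4T}\Big). \tag{11}$$

Take two independent copies $(g_i,\vartheta_i)$. By (10), $1-U(t_0)$ is at most twice the probability that the variables $X_{t_0}+\sqrt\tau g_i+\vartheta_i/L$ have different signs. In that event, the $N(h,T-\tau/2)$ variable $X_{t_0}+\sqrt\tau(g_1+g_2)/2$ is bounded in modulus by the independent variable
$$Y=\tfrac12\sqrt\tau\,|g_1-g_2|+(|\vartheta_1|+|\vartheta_2|)/L .$$
We have $\mathbb EY^2\le C\omega^2$ and $\mathbb Ee^{Y/(2T)}\le Ce^{1/(16T)}$. So (11) and Cauchy–Schwarz give
$$\tau/\beta\le1-q(t_0)\le1-U(t_0)\le Cp\,\omega. \tag{12}$$
It follows that $\tau\le C(\beta p)^2+C\beta p/L=o(1)T$. In particular $t_0\ge T/2$, and (9) holds on the whole support.

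Next, $c(0,\cdot)/2$ is the density of $\xi_{t_0}+\sqrt{t_0}\,g$. From (10) and (11),
$$\chi(0)=c(0,h)\le Cp,\qquad1-R_*=\mathbb P(|\xi_0|>h)\le Cp\sqrt T .$$
Using $\dot\chi=-\gamma\dot U$, $\chi(T)=L(1-U(T))$ and (9), we also get
$$\chi(0)=L\int(1-U)\,d\mu=L\int(1-q)\,d\mu\ge\frac1\beta\int_0^T\gamma .$$
Thus $\ell=1-o(1)$, and (8) equals $(1+o(1))\sigma_0^2$. Neither the truncation of $\ell$ nor the projection of (8) is active. This proves the second identity in (i).

For (iii), put $\bar\xi=\xi_{t_0}/\sqrt{t_0}$ and $\bar x=x/\sqrt{t_0}$. Then
$$x^3c(0,x)/t_0=2\,\mathbb E\,\bar x^3\phi(\bar x-\bar\xi)\le0.926+C\,\mathbb E\big(|\bar\xi|+|\bar\xi|^3\big).$$
By (10), $\|\bar\xi\|_3\le o(1)+C\sqrt T$. So (iii) holds when $T$ is below a small absolute constant. For larger $T$ it follows from $\beta c(0,x)/t_0\le C\beta T^{-3/2}=o(1)$.

Finally, put $k=h/t_0$. Since $W\le L\chi(0)$, the bound (12) shows that
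$$\text{if }\beta W(t)\ge1\text{ for some }t,\text{ then }\ \omega\le C\beta p,\quad k\omega=o(1),\quad\omega^2/T=o(1). \tag{13}$$

*Step 3: shape inequalities.* These follow the approach of [13, 14]. Let $\rho$ be the density of the diffusion started at $0$ instead of $h$. Write the even part of the density of $X_t$ as $\Theta\rho$. Define
$$z=-\frac{c'}{2c},\qquad a=\gamma c,\qquad j=z'-a,\qquad Q=\gamma u-\frac{\rho'}\rho .$$
We claim that for $x\ge0$, and for $t>t_0$ inside an interval on which $\gamma$ is constant,
$$j\ge0,\quad j'\le zj,\quad Q'\ge0,\quad Q''\le0,\quad Q\le\gamma u+x/t,\quad0\le\Theta'\le k\Theta. \tag{14}$$

By approximation, it suffices to treat step functions $\gamma$. The functions $z$ and $Q-x/t$ are bounded together with their derivatives, uniformly in the approximation. For $z$, compare the linear equations for the derivatives of $c$ with that for $c$. For $Q$, note that $\rho e^{-\gamma\Phi}$ is the heat kernel times a Brownian bridge average of $\exp(-\int_0^t\Phi\,d\gamma)$. The maximum principle therefore applies to all the equations below.

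Put $e=zj-j'$ and $\mathcal D=-\partial_t-\frac12\partial_x^2+(2z-\gamma u)\partial_x$. Where $\gamma$ is constant, differentiating the Parisi equation gives
$$\mathcal Dj=-(2j+a)j,\qquad\mathcal De=-(4j+z')e+3zj^2 .$$
At the final time $j=e=0$, and always $e(t,0)=0$. When $\gamma$ drops by $\delta$ in backward time, $j$ gains $\delta c$ and $e$ gains $3\delta zc$. Hence $j\ge0$, then $z\ge0$, and then $e\ge0$ on $x\ge0$.

Put $\mathcal E=\partial_t-\frac12\partial_x^2+Q\partial_x$ and $\hat Q=\gamma u+x/t-Q$. Where $\gamma$ is constant, $\rho e^{-\gamma\Phi}$ solves the heat equation. This gives
$$\mathcal EQ'=-(Q')^2,\qquad\mathcal EQ''=-3Q'Q'',\qquad\mathcal E\Theta=0,\qquad\mathcal E\Theta'=-Q'\Theta',$$
$$\mathcal E\hat Q=-(a+1/t)\hat Q+a(2z+x/t)+\gamma u/t .$$
At time $t_0$, before any jump, $Q=x/t_0$ and $\Theta\propto\cosh kx$. A jump of $\gamma$ by $\delta$ leaves $\hat Q$ and $\Theta$ unchanged. It adds to $Q$ the function $\delta u$, which is increasing and concave on $x\ge0$. The functions $Q''$, $\hat Q$ and $\Theta'$ vanish at $x=0$. The remaining inequalities in (14) follow.

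*Step 4: the support has no gap.* Suppose that it has one. By (9), $\beta\ell^2W\le1$ at both ends of the gap, and $W-\dot q$ has integral zero across it. So $\beta\ell^2W$ has a maximum, of value at least one, at an interior time $t$. There (13) applies, and
$$\dot W/W=-2\gamma/\ell,\qquad\ddot W/W\le6\gamma^2/\ell^2,\qquad1/\ell\le\beta\chi\,\mathbb Ec^3/W. \tag{15}$$
The last inequality uses $W^2\le\chi\,\mathbb Ec^3$. Itô's formula gives $\dot W=2\,\mathbb E[c^2\varphi]$ and $\ddot W=\mathbb E[c^2F]$, where
$$\varphi=2z^2-a,\qquad F=(4z^2-2z')^2-48az^2+6a^2 .$$

Let $\langle\cdot\rangle$, covariances and norms refer to the probability density $w\propto\rho c^2$ on $[0,\infty)$. Put $n=z+Q-\gamma u$. Then $n'=j+Q'\ge0$, $0\le n\le z+x/t$, and $w'/w=-(3z+n)$. For smooth odd $P$ of polynomial growth, integration by parts gives
$$\langle P'\rangle=\langle(3z+n)P\rangle. \tag{16}$$

Since $w/c$ decreases, $x$ under $w$ is stochastically dominated by $|\xi_t|$, and so $\|x\|_4\le C\omega$. Taking $P=x$ in (16) gives $\|z\|_4\ge1/(C\omega)$. By (13), $\|x/t\|_4=o(1)\|z\|_4$, and hence
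$$\|n\|_4\le\tfrac54\|z\|_4. \tag{17}$$

Normalize $\Theta(0)=1$, so that $1\le\Theta\le e^{kx}$. By (10) and (13), $\|e^{kx}-1\|_2=o(1)$. Since $a$ decreases, we also have $\|a(\Theta-1)\|_2\le o(1)\|a\|_2$.

The argument below is homogeneous under a change of the unit of $x$. We may therefore assume $\langle z'^2+z^4\rangle=1$. Recall that $0\le a,j\le z'$ and $\beta\chi=o(1)$. The relations (15) give $\langle\Theta\varphi\rangle=o(1)$ and $\langle\Theta F\rangle\le o(1)$. The only negative term of $F$ is $-48az^2$, so the bounds on $\Theta$ imply
$$\langle\varphi\rangle=o(1),\qquad\langle F\rangle\le o(1). \tag{18}$$

We derive a contradiction from (18). Put $g=z^2+a$ and $\Psi=nz+z^2-j$, and note that $g'=2zj$. By (14), all of the functions
$$\varphi,\qquad g,\qquad\varphi-2g,\qquad n^2-Q',\qquad\Psi,\qquad g-2j$$
are nondecreasing. Any two of them thus have nonnegative covariance. Applying (16) with $P=z$, $P=zg$ and $P=\varphi n+9za-6z^3$ gives, respectively,
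$$\langle\varphi+\Psi\rangle=0,\qquad\operatorname{Cov}(\varphi+\Psi,g)=2\langle z^2j\rangle,\qquad\langle F\rangle=\big\langle\varphi(n^2-Q'-g)+4j(z^2-\Psi)\big\rangle .$$
Since $2\operatorname{Cov}(\Psi,j)\le\operatorname{Cov}(\Psi,g)$, the first two identities give
$$4\langle j(z^2-\Psi)\rangle\ge2\operatorname{Cov}(\varphi,g)-o(1).$$
Also $0\le\langle Q'\rangle\le\langle n'\rangle\le C$ by (16) and (17). The third identity now yields
$$\langle F\rangle\ge\operatorname{Cov}(\varphi,g)-o(1)\ge2\operatorname{Var}g-o(1).$$
So $\operatorname{Var}g=o(1)$, and the second identity gives $\langle z^2j\rangle=o(1)$.

The density $w$ is at most $w(0)=\langle3z+n\rangle\le C$. For every $\delta>0$, therefore,
$$\langle j\rangle\le\delta^{-2}\langle z^2j\rangle+\langle z'\mathbf 1\{z\le\delta\}\rangle\le\delta^{-2}o(1)+C\delta .$$
Thus $\langle j\rangle=o(1)$. It follows that $\langle z^2\rangle\le\langle\Psi+j\rangle=o(1)$, and then that $\langle az^2\rangle\le\langle a\rangle\langle z^2\rangle=o(1)$.

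On the other hand, (16) with $P=z^3$ and (17) give $\langle z^2z'\rangle\le\frac{17}{12}\langle z^4\rangle$. Hence
$$\langle F\rangle\ge\big\langle4(z'-z^2)^2+12z^4-8z^2z'\big\rangle-o(1)\ge\big\langle4(z'-z^2)^2+\tfrac23z^4\big\rangle-o(1)\ge\tfrac29-o(1).$$
This contradicts (18) when $\theta_0$ is small. The support is therefore $[t_0,t_1]$, and (i) is proved.

*Step 5: stability.* At $t_1$ we have $\beta\chi=\beta L(1-q)=1/\ell-1$. On $[0,t_1]$, the derivative of $1+\beta\chi-1/\ell$ is $-\beta\gamma(W-\dot q)=0$. This proves the first two claims of (ii), and (9) gives $f(t_1)\le1$.

Suppose that $f(t)\ge1$ for some $t>t_1$. By (13), $k/L=o(1)$. At such a time $\varphi=L^2(2-3\operatorname{sech}^2Lx)$. By (14), $\Theta\rho c^2$ is $e^{kx}\operatorname{sech}^3Lx$ times a nonincreasing function. Under this weight, the mean of $\operatorname{sech}^2Lx$ is at least
$$\frac{\int\operatorname{sech}^5}{\int\operatorname{sech}^3}-o(1)=\frac34-o(1).$$
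Consequently $\dot W/W\le-(\frac12-o(1))L^2$. Meanwhile $2\dot\Gamma/\Gamma\le2\beta LW\le2\beta\chi L^2=o(1)L^2$. So $\dot f<0$ wherever $f\ge1$ on $(t_1,\infty)$, and $f$ cannot rise above one. ∎

Theorem 1 does include a phase in which replica symmetry is broken. If the support of $\mu$ were a single point, then $f(t_0)=\beta h^2L^2\,\mathbb E\operatorname{sech}^4(LX_{t_0})$, which grows linearly in $L$. This contradicts (ii) once the assumed noise is small enough.

We have not computed $\theta_0$, and the proof gives no polynomial bound on the cost. Binary codes and loads $\beta\ge1$ are not covered, because Lemma 3 uses the strong log-concavity of the Wishart law. At moderate load and intermediate SNR, Theorem 2 still holds, but we have not constructed an approximate detector to use in it.

**References**

[1] S. Verdú, Algorithmica 4 (1989) 303.

[2] J. Jaldén and B. Ottersten, IEEE Trans. Signal Process. 53 (2005) 1474.

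[3] D. Papailiopoulos, Polynomial-time MIMO detection at the maximum-likelihood threshold, arXiv:2609.19405.

[4] Y. Kabashima, J. Phys. A 36 (2003) 11111.

[5] T. Tanaka, IEEE Trans. Inf. Theory 48 (2002) 2888.

[6] Y. Kabashima, A CDMA multiuser detection algorithm based on survey propagation, workshop "Randomness and Computation", Sendai (2005).

[7] F. Antenucci, F. Krzakala, P. Urbani and L. Zdeborová, Approximate survey propagation for statistical inference, arXiv:1807.01296.

[8] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, FOCS 2019.

[9] M. Sellke, Optimizing mean field spin glasses with external field, Electron. J. Probab. 29 (2024).

[10] A. El Alaoui, A. Montanari and M. Sellke, Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization, FOCS 2022.

[11] F. Guerra, Commun. Math. Phys. 233 (2003) 1.

[12] OpenAI, The free energy of the Ising random perceptron, preprint (2026); H.-B. Chen and J.-C. Mourrat, On Hamilton–Jacobi equations and perceptron models, arXiv:2611.20870.

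[13] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, preprint (2026).

[14] H.-B. Chen, FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001), Section 2.2.

[16] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields 161 (2015) 817; A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. 144 (2016) 3135.

[17] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory 57 (2011) 764; A. Javanmard and A. Montanari, Inf. Inference 2 (2013) 115.

[18] E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.

[19] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).

[20] R. M. Karp, M. Luby and N. Madras, J. Algorithms 10 (1989) 429.
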